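\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpb}{\overline{\mathbb{C}}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the finite-order necessity of Bessel LMI conditions\\ for the stabilization of single-input plants with input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear matrix inequalities (LMI) built on the Bessel-Legendre inequality detect the stability of a time-delay system once their order is large enough. This paper studies their counterpart for controller design and proves that it is necessary at a finite order, which depends only on the dimensions of the plant and of the controller. The plant is any minimal unstable linear system with $n_x$ states, one delayed input, any number of outputs, and no pole or zero on the imaginary axis. An LMI of size at most $n_x$ is attached to each basis of $n$ functions made of polynomials times sinusoids. If it is feasible, then a linear time-invariant controller with $n+n_x-1$ states stabilizes the plant. Conversely, if any such controller with $m$ states stabilizes the plant, then the LMI is feasible with $n\leq m+2n_x$, for a suitable choice of the frequencies. The least order of a stabilizing controller is thus characterized, for every delay, up to $2n_x$ states. It is also estimated in closed form, up to constants that depend only on $n_x$.
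\end{abstract}

\noindent\textit{Keywords:} Time-delay systems; Fixed-order stabilization; Bessel inequality; Converse theorems; LMI.

\section{Introduction}

A common way to handle a delay is to keep finitely many moments of the delayed signal and to bound the energy of the remainder by the Bessel inequality. With Legendre moments, this gives the hierarchy of LMI stability conditions of~\cite{SG15}. Bajodek, Seuret and Gouaisbaut~\cite{BSG22} proved that every stable system with one constant delay satisfies these conditions at some order, and they bounded this order by means of the delay Lyapunov matrix. A related positivity test is given in~\cite{BGS22}. These results concern a loop that is already closed, and the orders that they provide depend on its delay and on its distance to instability.

In design, the number of moments has a direct cost, since each moment becomes a state of the controller. A plant with input delay is stabilized by an infinite-dimensional predictor~\cite{MO79,FOT96}, and finite-dimensional controllers follow by approximation~\cite{PM05,BLV23,TGC25}. Legendre models are natural candidates because they realize Pad\'e approximants~\cite{PM24,Sch26}. Such constructions are only sufficient. When one of them fails, a controller of the same order may still be found by other means. Necessary conditions are known for static feedback of plants with real poles~\cite{BBIN22}, in connection with the dominance of multiple roots~\cite{MBN21}. They are also known for the delay margin problem~\cite{MM07,RKL18}, where the order is free but one controller must cope with an interval of delays. To the best of our knowledge, no LMI condition has been shown to be necessary for the stabilization of a delayed plant by a controller of prescribed order.

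The two questions raised in~\cite{BSG22} for analysis therefore have the following counterparts in design.
\begin{itemize}
\item If some controller of order $m$ stabilizes the plant, must a design LMI based on the Bessel inequality be feasible with about $m$ moments?
\item How many moments, or controller states, does a given plant need at a given delay?
\end{itemize}
We answer them for minimal unstable plants with one delayed input and no pole or zero on the imaginary axis. The Legendre polynomials are allowed to be modulated by sinusoids, which turns out to be unavoidable. Let $n^\ast$ be the least number of moments for which the LMI is feasible, and let $m^\ast$ be the least order of a stabilizing linear time-invariant (LTI) controller. The main result is
\begin{equation}\label{eq:main}
n^\ast-2n_x\;\leq\; m^\ast\;\leq\; n^\ast+n_x-1 .
\end{equation}
Both $m^\ast$ and $n^\ast$ are unbounded for fixed $n_x$, but the bound on their difference involves neither the delay nor the coefficients of the plant. We then estimate $m^\ast$ from above and from below by one explicit function of the delay and of the unstable poles and zeros.

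The converse proof turns an arbitrary stabilizing controller into a quadrature formula with few negative weights. The nodes of these weights are the frequencies to be used in the LMI. Formulas of this type with positive weights are due to de Branges~\cite{dB68} and Clark~\cite{Cla72}, and the idea of counting negative weights by poles belongs to the theory of Kre\u{\i}n and Langer~\cite{KL77}. The version needed here is proved directly. In the sufficient part, treating the Legendre remainder as a separate block follows~\cite{BGS21}, and bases closed under differentiation were used in~\cite{FN16}.

Section~\ref{sec:suff} states the LMI and proves that it is sufficient. Section~\ref{sec:nec} proves the converse. Section~\ref{sec:est} estimates the order, and Section~\ref{sec:ex} treats examples in closed form. Three technical proofs are placed in the appendices.

\medskip
\noindent\emph{Notations:} The open and closed right half-planes are $\Cp$ and $\Cpb$. For a matrix $M$, we write $M^\top$ and $M^*$ for its transpose and conjugate transpose, $\mathcal{H}(M)=M+M^\top$, and $M\succ0$ if $M$ is symmetric positive definite. For a polynomial $P$, we set $P^\sim(s)=P(-s)$. The inner product and the norm of $\mathcal{L}_2(0,\infty)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\hat\varphi$ is the Laplace transform of $\varphi$. The pseudo-hyperbolic metric on $\Cp$ is $\dist(s,\mu)=|s-\mu|/|s+\bar\mu|$. Logarithms are natural.

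\section{Sufficient LMI stabilization conditions}\label{sec:suff}

\subsection{System data}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t-h),\qquad y(t)=Cx(t),
\end{equation}
with $x(t)\in\R^{n_x}$, $u(t)\in\R$, $y(t)\in\R^{n_y}$ and a known delay $h>0$. A controller of order $m\geq0$ is a real LTI system
\begin{equation}\label{eq:ctrl}
\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy,\qquad x_c(t)\in\R^m .
\end{equation}
It is \emph{stabilizing} if the closed loop is globally exponentially stable. This holds if and only if the characteristic function of the closed loop has no zero in $\Cpb$~\cite{HVL93}. The least order of a stabilizing controller is denoted by $m^\ast$.

The poles of the plant are the eigenvalues of $A$. Its zeros are the roots of the greatest common divisor of the entries of $C\operatorname{adj}(sI-A)B$. The next assumption is in force in the whole paper.

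\begin{assumption}\label{ass}
The triple $(A,B,C)$ is controllable and observable. It has at least one pole in $\Cp$, and no pole or zero on the imaginary axis.
\end{assumption}

Let $\lambda_1,\dots,\lambda_k$ and $z_1,\dots,z_r$ be the poles and the zeros in $\Cp$, repeated with multiplicity, and set
\[
d_p(s)=\prod_{j=1}^k(s-\lambda_j),\qquad d_z(s)=\prod_{l=1}^r(s-z_l),\qquad d=d_pd_z .
\]
Then $1\leq k\leq n_x$ and $0\leq r\leq n_x-1$. By minimality, $d_p$ and $d_z$ are coprime. State feedback is the case $C=I$, for which $r=0$.

\begin{remark}\label{rem:axis}
Poles and zeros on the imaginary axis can be handled by a shift. The closed-loop roots lie in $\re s<-\gamma$ if and only if $(A_c+\gamma I,B_c,e^{\gamma h}C_c,e^{\gamma h}D_c)$ stabilizes $(A+\gamma I,B,C)$. Hence $m^\ast$ does not change when $A$ is replaced by $A+\gamma I$ with $\gamma>0$ small enough.
\end{remark}

It is convenient to describe closed loops by polynomials.

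\begin{definition}
A pair of real polynomials $(P,Q)$ is \emph{admissible of degree $N$} if $\deg Q<\deg P=N$, if $d_p$ divides $P$ and $d_z$ divides $Q$, and if $f(s)=P(s)+Q(s)e^{-hs}$ has no zero in $\Cpb$.
\end{definition}

\begin{lemma}\label{lem:pair}
The following statements hold.
\begin{itemize}
\item[(i)] A stabilizing controller of order $m$ yields an admissible pair of degree $m+n_x$.
\item[(ii)] An admissible pair of degree $N$ yields a stabilizing controller of order $N-k-r+n_x-1$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

\subsection{Definition of trigonometric bases}

\begin{definition}
A \emph{trigonometric basis of order $n\geq1$} is a function $\ell(t)=e^{Lt}\ell_0\in\R^n$, where the real pair $(L,\ell_0)$ is controllable and all the eigenvalues of $L$ lie on the imaginary axis.
\end{definition}

The entries of $\ell$ are linearly independent. Their complex span is that of the functions $t^je^{i\omega t}$, where $i\omega$ is an eigenvalue of $L$ of multiplicity greater than $j$. Every real monic polynomial with imaginary roots is the characteristic polynomial of such a matrix $L$. The first $n$ Legendre polynomials correspond to $\det(sI-L)=s^n$.

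Let $(A_p,B_p)$ and $(A_z,B_z)$ be real controllable single-input pairs with characteristic polynomials $d_p$ and $d_z$. Put $E_p(t)=e^{-A_pt}B_p$, $E_z(t)=e^{-A_zt}B_z$ and
\begin{equation}\label{eq:data}
\begin{aligned}
W_p&=\int_0^\infty E_pE_p^\top\dd t, & Z_p&=\int_0^\infty E_p(t)\ell^\top(t)\dd t,\\
W_z&=\int_0^\infty E_zE_z^\top\dd t, & Z_z&=\int_0^\infty E_z(t)\ell^\top(t+h)\dd t,\\
\Gamma&=\int_0^h\ell\ell^\top\dd t+Z_z^\top W_z^{-1}Z_z,\qquad & \ell_1&=\ell(h)-Z_z^\top W_z^{-1}B_z .
\end{aligned}
\end{equation}
The matrices $W_p$, $W_z$ and $\Gamma$ are positive definite. When $r=0$, the matrices with index $z$ are empty. Integration by parts gives
\begin{equation}\label{eq:sylv}
\begin{aligned}
\mathcal{H}(A_pW_p)&=B_pB_p^\top,\qquad & A_pZ_p-Z_pL^\top&=B_p\ell_0^\top,\\
\mathcal{H}(A_zW_z)&=B_zB_z^\top, & A_zZ_z-Z_zL^\top&=B_z\ell^\top(h).
\end{aligned}
\end{equation}
The second line implies $\mathcal{H}(LZ_z^\top W_z^{-1}Z_z)=\ell_1\ell_1^\top-\ell(h)\ell^\top(h)$. Since $\mathcal{H}(L\ell\ell^\top)$ is the derivative of $\ell\ell^\top$, we obtain
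\begin{equation}\label{eq:LG}
\mathcal{H}(L\Gamma)=\ell_1\ell_1^\top-\ell_0\ell_0^\top .
\end{equation}

Two subspaces of $\mathcal{L}_2(0,\infty)$ will be used:
\[
\mathcal{U}=\{\xi^\top E_p:\ \xi\in\R^k\},\qquad
\mathcal{K}=\{\psi:\ \psi(h+\cdot)=\xi^\top E_z\text{ on $(0,\infty)$ for some }\xi\in\R^r\}.
\]
The first one consists of the unstable modes in reversed time. The second one consists of the signals that can be stored in the delay line and in the all-pass filter with zeros $z_l$. For $\psi\in\mathcal{U}+\mathcal{K}$, define the vector of moments $\zeta(\psi)=\int_0^\infty\ell\psi\dd t$.

\begin{lemma}[Bessel inequality]\label{lem:bessel}
Let $\tilde\ell(t)=\ell(t)$ for $t\leq h$ and $\tilde\ell(t)=Z_z^\top W_z^{-1}E_z(t-h)$ for $t>h$. Every $\psi\in\mathcal{K}$ satisfies
\begin{equation}\label{eq:bessel}
\|\psi\|^2\geq\zeta(\psi)^*\,\Gamma^{-1}\zeta(\psi),
\end{equation}
with equality if and only if $\psi$ is a linear combination of the entries of $\tilde\ell$. The same holds in the complex span of $\mathcal{K}$.
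\end{lemma}
\begin{proof}
The entries of $\tilde\ell$ belong to $\mathcal{K}$ and their Gram matrix is $\Gamma$. Moreover, $\zeta(\psi)=\int_0^\infty\tilde\ell\psi\dd t$ for $\psi\in\mathcal{K}$. The right-hand side of~\eqref{eq:bessel} is thus the squared norm of the orthogonal projection of $\psi$ onto their span.
\end{proof}

\subsection{Sufficient LMI conditions}

Set $B_1=Z_p\Gamma^{-1}\ell_1$ and $B_0=B_p-Z_p\Gamma^{-1}\ell_0$. The LMI attached to $\ell$ has one unknown, a symmetric $k\times k$ matrix $X$, and reads
\begin{equation}\label{eq:lmi}
X\succ0,\qquad \mathcal{H}(A_pX)\prec B_1B_1^\top-B_0B_0^\top .
\end{equation}
We denote by $n^\ast$ the least order of a trigonometric basis for which~\eqref{eq:lmi} is feasible. The next lemma shows that feasibility means that every nonzero element of $\mathcal{U}$ \emph{violates} the Bessel inequality.

\begin{lemma}\label{lem:phi}
The matrix $\Phi=Z_p\Gamma^{-1}Z_p^\top-W_p$ satisfies
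\begin{equation}\label{eq:lyap}
\mathcal{H}(A_p\Phi)=B_1B_1^\top-B_0B_0^\top ,
\end{equation}
and~\eqref{eq:lmi} is feasible if and only if $\Phi\succ0$. Furthermore, for $\xi\in\R^k$, the functions
\begin{equation}\label{eq:test}
\varphi=\xi^\top E_p\in\mathcal{U},\qquad \psi=\xi^\top Z_p\Gamma^{-1}\tilde\ell\in\mathcal{K}
\end{equation}
satisfy $\zeta(\varphi)=\zeta(\psi)$ and $\xi^\top\Phi\xi=\|\psi\|^2-\|\varphi\|^2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sylv},
\[
\mathcal{H}(A_p\Phi)=Z_p\Gamma^{-1}\mathcal{H}(L\Gamma)\Gamma^{-1}Z_p^\top+\mathcal{H}(B_p\ell_0^\top\Gamma^{-1}Z_p^\top)-B_pB_p^\top ,
\]
and~\eqref{eq:lyap} follows from~\eqref{eq:LG}. The second inequality in~\eqref{eq:lmi} therefore reads $\mathcal{H}(A_p(\Phi-X))\succ0$. As $-A_p$ is Hurwitz, it implies $\Phi\succ X$. Conversely, if $\Phi\succ0$, take $X=\Phi-\varepsilon Y$ with $\mathcal{H}(A_pY)=I$ and $\varepsilon>0$ small. Finally, both functions in~\eqref{eq:test} have moments $Z_p^\top\xi$, and their squared norms are $\xi^\top W_p\xi$ and $\xi^\top Z_p\Gamma^{-1}Z_p^\top\xi$.
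\end{proof}

\begin{theorem}\label{thm:suff}
Under Assumption~\ref{ass}, if LMI~\eqref{eq:lmi} is feasible for a trigonometric basis of order $n$, then plant~\eqref{eq:plant} has a stabilizing controller of order $n+n_x-1$.
\end{theorem}

\begin{proof}
Replacing $\ell$ by $\Gamma^{-1/2}\ell$ does not change $\Phi$, $B_0$ or $B_1$, so we assume $\Gamma=I$. Consider the auxiliary delay system
\begin{equation}\label{eq:aux}
\begin{aligned}
\dot x_p&=A_px_p+B_pw, & u&=\ell_1^\top\eta-B_1^\top\Phi^{-1}(x_p+Z_p\eta),\\
\dot\eta&=-L\eta+\ell_1u-\ell_0w, & v&=u+B_z^\top x_z,\\
\dot x_z&=-A_z^\top x_z-W_z^{-1}B_zu,\qquad & w(t)&=v(t-h).
\end{aligned}
\end{equation}
Its delay-free state matrix is block triangular, and two of its diagonal blocks are $A_p$ and $-A_z^\top$. The transfer function from $w$ to $u$ is strictly proper. By~\eqref{eq:sylv}, the one from $u$ to $v$ is
\[
\frac{\det(sI+A_z^\top-W_z^{-1}B_zB_z^\top)}{\det(sI+A_z^\top)}
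=\frac{\det(sI-W_z^{-1}A_zW_z)}{\det(sI+A_z^\top)}=\frac{d_z(s)}{\det(sI+A_z^\top)} .
\]
Hence the characteristic function of~\eqref{eq:aux} is $P+Qe^{-hs}$, where $\deg Q<\deg P=n+k+r$, $d_p$ divides $P$ and $d_z$ divides $Q$.

We claim that it has no zero in $\Cp$. Take a complex solution of~\eqref{eq:aux} proportional to $e^{st}$, with $\re s>0$. Define $\psi_t$ in the complex span of $\mathcal{K}$ by
\[
\psi_t(\theta)=v(t-h+\theta)\quad(0\leq\theta\leq h),\qquad \psi_t(h+\theta)=E_z^\top(\theta)x_z(t)\quad(\theta>0),
\]
and write $\zeta=\zeta(\psi_t)$. An integration by parts and~\eqref{eq:sylv} give
\begin{equation}\label{eq:moments}
\dot\zeta=-L\zeta+\ell_1u-\ell_0w,\qquad
\frac{\mathrm{d}}{\mathrm{d}t}\|\psi_t\|^2=(|v|^2-|w|^2)+(|u|^2-|v|^2).
\end{equation}
Since $sI+L$ is invertible, $\eta=\zeta$. Set
\[
\tilde x=x_p+Z_p\zeta,\qquad e_1=u-\ell_1^\top\zeta=-B_1^\top\Phi^{-1}\tilde x,\qquad e_0=w-\ell_0^\top\zeta .
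\]
Equations~\eqref{eq:sylv} and~\eqref{eq:LG} yield $-Z_pL=A_pZ_p-B_1\ell_1^\top-B_0\ell_0^\top$. Together with~\eqref{eq:LG} and~\eqref{eq:moments}, this leads to
\[
\dot{\tilde x}=A_p\tilde x+B_1e_1+B_0e_0,\qquad
\frac{\mathrm{d}}{\mathrm{d}t}\big(\|\psi_t\|^2-|\zeta|^2\big)=|e_1|^2-|e_0|^2 .
\]
The functional
\begin{equation}\label{eq:V}
\mathcal{V}=\tilde x^*\Phi^{-1}\tilde x+\|\psi_t\|^2-|\zeta|^2
\end{equation}
is nonnegative by Lemmas~\ref{lem:bessel} and~\ref{lem:phi}. Using~\eqref{eq:lyap}, its derivative is
\[
\dot{\mathcal{V}}=-\big|e_0-B_0^\top\Phi^{-1}\tilde x\big|^2\leq0 .
\]
On the other hand $\dot{\mathcal{V}}=2(\re s)\mathcal{V}$, so $\mathcal{V}=0$. Thus $\tilde x=0$, and $\psi_t$ is a linear combination of the entries of $\tilde\ell$. On $[0,h]$, it is also a multiple of $e^{s\theta}$, which is linearly independent of the entries of $\ell$. Therefore $\psi_t=0$. It follows that $x_z$, $\eta$ and $x_p$ vanish, which proves the claim.

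Roots on the imaginary axis are removed by a shift. By continuity, $\Phi$ remains positive definite when $(A_p,A_z)$ is replaced by $(A_p+\gamma I,A_z+\gamma I)$ with $\gamma>0$ small. Let $(P,Q)$ be the pair built above from the shifted data. Then $\big(P(s+\gamma),\,e^{-\gamma h}Q(s+\gamma)\big)$ is admissible of degree $n+k+r$ for the original data, and Lemma~\ref{lem:pair}(ii) concludes.
\end{proof}

\begin{remark}
For $r=0$ and the Legendre basis, \eqref{eq:V} has the structure of the functional used in~\cite{BSG22}, with multipliers $S=1$ and $R=0$. However, \eqref{eq:lmi} is a condition on the plant alone. We do not claim that the resulting closed loop satisfies the strict analysis LMI of~\cite{BSG22} at the same order $n$.
\end{remark}

\section{Necessity of the LMI conditions: an order fixed by the controller}\label{sec:nec}

We now start from an arbitrary stabilizing controller, which need not resemble a predictor, and extract from it a basis for which~\eqref{eq:lmi} is feasible. The proof has four steps, one for each subsection.

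\smallskip
\noindent\underline{Step 1.} \textit{Replace the loop by an all-pass loop that keeps the unstable poles and zeros of the plant.}\\
\underline{Step 2.} \textit{Count the characteristic roots of this loop at which its group delay is negative.}\\
\underline{Step 3.} \textit{Express the norms of $\mathcal{U}$ and $\mathcal{K}$ as weighted sums over all the roots.}\\
\underline{Step 4.} \textit{Choose the basis so that the negative terms of the sum vanish.}

\subsection{The all-pass loop}

Fix an admissible pair $(P,Q)$ of degree $N$ and set
\[
f=P+Qe^{-hs},\qquad f^\#(s)=e^{-hs}f(-s)=Q^\sim(s)+P^\sim(s)e^{-hs}.
\]
As $f/P\to1$ at infinity in $\Cpb$, the ratio $f^\#/f$ is analytic and bounded there. It has modulus one on the imaginary axis. The maximum principle gives
\begin{equation}\label{eq:refl}
|f^\#(s)|\leq|f(s)|,\qquad s\in\Cpb .
\end{equation}
Define the real polynomial $\Pi=d^\sim P+d\,Q^\sim$, of degree $N+k+r$, and
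\[
g=d^\sim f+d\,f^\#=\Pi+\Pi^\sim e^{-hs},\qquad
G=\frac{\Pi^\sim}{\Pi}e^{-hs},\qquad T=\frac{G}{1+G}.
\]

\begin{lemma}\label{lem:loop}
These functions have the following properties.
\begin{itemize}
\item[(i)] $G(s)G(-s)=1$, $|G|=1$ on the imaginary axis, and $G$ has at most $N+k$ poles in $\Cp$, counted with multiplicity.
\item[(ii)] All the zeros of $1+G$ are imaginary and simple.
\item[(iii)] $T/d_z$ and $(1-T)/d_p$ are analytic in $\Cp$, and $e^{hs}T(s)$ is bounded on every half-plane $\re s\geq\varepsilon>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Both terms of $\Pi$ are divisible by $d_p$ and by $d_z^\sim$. In particular, at least $r$ roots of $\Pi$ lie in the left half-plane, which gives (i).

Write $g=d^\sim f\,(1+\Theta)$ with $\Theta=d\,f^\#/(d^\sim f)$. The function $\Theta$ is analytic on $\Cpb$. In $\Cp$ we have $|d|<|d^\sim|$, and so $|\Theta|<1$ by~\eqref{eq:refl}. Hence $g$ has no zero in $\Cp$. Its imaginary zeros are simple, because $1+\Theta$ has positive real part in $\Cp$, which is impossible near a boundary zero of order two or more. Since $g=\Pi(1+G)$, the function $1+G$ also has no zero in $\Cp$ and no multiple imaginary zero. It has no zero in the open left half-plane because $G(s)G(-s)=1$. This proves (ii).

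Finally, $T=\Pi^\sim e^{-hs}/g$ and $1-T=\Pi/g$, which gives the analyticity in (iii). Boundedness follows from $|\Pi^\sim/\Pi|\to1$ at infinity and $|e^{-hs}|\leq e^{-h\varepsilon}<1$.
\end{proof}

\subsection{Counting the negative nodes}

Call \emph{nodes} the zeros $i\omega_j$ of $1+G$, and set
\[
\theta_j=-\frac{G'(i\omega_j)}{G(i\omega_j)} .
\]
This is the group delay of $G$ at the node. By Lemma~\ref{lem:loop}, it is real and nonzero. The nodes are symmetric about the origin, and opposite nodes have the same $\theta_j$. As $|\omega|\to\infty$, the group delay tends to $h$, so the distance between consecutive nodes tends to $2\pi/h$. A node is called \emph{negative} if $\theta_j<0$.

\begin{lemma}\label{lem:count}
There are at most $N+k$ negative nodes.
\end{lemma}
\begin{proof}
Let $0<\kappa<1$. Then $|\kappa G|<1$ on the imaginary axis and on all large half-circles of $\Cpb$. By the argument principle, $1+\kappa G$ has as many zeros as poles in $\Cp$, hence at most $N+k$ zeros there.

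By the implicit function theorem, each node gives a zero of $1+\kappa G$ of the form
\[
i\omega_j+\frac{\kappa-1}{\theta_j}+O\big((1-\kappa)^2\big),\qquad\kappa\to1 .
\]
For any finite set of negative nodes, these zeros are distinct and lie in $\Cp$ when $\kappa<1$ is close to $1$. Such a set therefore has at most $N+k$ elements.
\end{proof}

\subsection{A quadrature formula}

Fix $\varphi\in\mathcal{U}$, and fix $\psi\in\mathcal{K}$ whose restriction to $[0,h]$ is continuously differentiable. The transform $\hat\varphi$ is rational and strictly proper, with denominator $d_p^\sim$. The transform $\hat\psi$ is the sum of the entire function $\int_0^he^{-st}\psi(t)\dd t$ and of $e^{-hs}$ times a strictly proper function with denominator $d_z^\sim$. After an integration by parts,
\begin{equation}\label{eq:decay}
\hat\varphi(s)=O\Big(\frac1{|s|}\Big),\qquad
\hat\psi(s)=O\Big(\frac{1+e^{-h\re s}}{|s|}\Big),\qquad |s|\to\infty .
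\end{equation}
For $\alpha,\beta$ in the real span of $\varphi$ and $\psi$, the sum over all nodes
\[
\mathcal{S}(\alpha,\beta)=\sum_j\frac{\hat\alpha(i\omega_j)\,\hat\beta(-i\omega_j)}{\theta_j}
\]
is therefore absolutely convergent. It defines a symmetric bilinear form.

\begin{lemma}\label{lem:quad}
We have $\mathcal{S}(\psi,\psi)=\|\psi\|^2$, $\mathcal{S}(\varphi,\varphi)=-\|\varphi\|^2$ and $\mathcal{S}(\varphi,\psi)=0$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be smaller than the real parts of all the roots of $d$. Then $J(s)=\hat\alpha(s)\hat\beta(-s)$ is analytic and $O(|s|^{-2})$ in the strip $|\re s|\leq\varepsilon$. By the theorems of Cauchy and Plancherel, its integral along any upward vertical line of the strip is $2\pi i\langle\alpha,\beta\rangle$. Define
\[
\mathcal{I}(\alpha,\beta)=\frac1{2\pi i}\int_{\re s=\varepsilon}\hat\alpha(s)\hat\beta(-s)T(s)\dd s .
\]
Since $T(s)=1-T(-s)$, the change of variable $s\to-s$ gives
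\[
\frac1{2\pi i}\int_{\re s=-\varepsilon}J(s)T(s)\dd s=\langle\alpha,\beta\rangle-\mathcal{I}(\beta,\alpha).
\]
The poles of $T$ are the nodes, and the residue at $i\omega_j$ is $-1/\theta_j$. Choose heights $Y\to\infty$ such that $(-1)^{\deg\Pi}e^{-ihY}=1$. On the segments $\im s=\pm Y$ of the strip, $G(s)=e^{-h\re s}+o(1)$, so $T$ is bounded and the integrals of $JT$ tend to zero. The residue theorem on the resulting rectangles yields
\begin{equation}\label{eq:S}
\mathcal{S}(\alpha,\beta)=\langle\alpha,\beta\rangle-\mathcal{I}(\alpha,\beta)-\mathcal{I}(\beta,\alpha).
\end{equation}

By Lemma~\ref{lem:loop}(iii) and~\eqref{eq:decay}, the three functions
\[
\hat\alpha(s),\qquad \hat\psi(-s)T(s),\qquad \hat\varphi(-s)\big(T(s)-1\big)
\]
are analytic and $O(1/|s|)$ in $\re s\geq\varepsilon$. Closing the contour to the right gives $\mathcal{I}(\alpha,\psi)=0$ and $\mathcal{I}(\alpha,\varphi)=\langle\alpha,\varphi\rangle$. Substitution in~\eqref{eq:S} gives the three identities.
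\end{proof}

\subsection{Necessary LMI conditions}

\begin{theorem}\label{thm:nec}
Under Assumption~\ref{ass}, if plant~\eqref{eq:plant} has a stabilizing controller of order $m$, then LMI~\eqref{eq:lmi} is feasible for a trigonometric basis of order $n\leq m+n_x+k$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pair}(i) provides an admissible pair of degree $N=m+n_x$. Let $n$ be its number of negative nodes. Lemma~\ref{lem:count} gives $n\leq N+k$, and $n\geq1$ because $\mathcal{S}(\varphi,\varphi)<0$ for $\varphi\neq0$. The negative nodes are symmetric, so they are the eigenvalues of $L$ for some trigonometric basis $\ell$ of order $n$.

Let $\xi\neq0$, and take $\varphi$ and $\psi$ as in~\eqref{eq:test}. They have the same moments, so $F=\hat\varphi-\hat\psi$ vanishes at every negative node. Lemmas~\ref{lem:phi} and~\ref{lem:quad} then give
\[
\xi^\top\Phi\xi=\|\psi\|^2-\|\varphi\|^2=\mathcal{S}(\varphi-\psi,\varphi-\psi)
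=\sum_{\theta_j>0}\frac{|F(i\omega_j)|^2}{\theta_j}\geq0 .
\]
If the sum were zero, $F$ would vanish at all the nodes. We would get $0=\mathcal{S}(\varphi-\psi,\varphi)=-\|\varphi\|^2$, which contradicts $\xi\neq0$. Hence $\Phi\succ0$, and~\eqref{eq:lmi} is feasible.
\end{proof}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, for every $h>0$,
\[
n^\ast-n_x-k\leq m^\ast\leq n^\ast+n_x-1 .
\]
In particular, \eqref{eq:main} holds.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:suff} and~\ref{thm:nec}. Both numbers are finite by Lemma~\ref{lem:upper} below.
\end{proof}

\begin{remark}
A gap proportional to $n_x$ cannot be avoided. Indeed, $\Phi\succ0$ requires $Z_p$ to have rank $k$, so that $n^\ast\geq k$. If $C=I$, $k=n_x$ and $h$ is small, a static gain is stabilizing, and then $n^\ast-m^\ast\geq n_x$.
\end{remark}

\section{Necessity of the LMI conditions: estimation of the order}\label{sec:est}

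Condition~\eqref{eq:lmi} is convex for a given basis, but the search over its frequencies is not. This section gives an estimate that requires no search. To each unstable pole $\lambda_j$, we associate
\[
\tau_j=h\re\lambda_j,\qquad
\delta_j=\min_{1\leq l\leq r}\dist(\lambda_j,z_l),\qquad
\Lambda_j=\log\frac1{\delta_j},
\]
with $\delta_j=1$ if $r=0$. The number $\tau_j$ measures the growth of the mode during one delay, and $\Lambda_j$ measures how nearly it is cancelled by a zero. Define
\[
\nu(\tau,\Lambda)=\min_{c\geq2}\frac{c\tau+\Lambda}{\log c},\qquad
\Psi=\max_{1\leq j\leq k}\nu(\tau_j,\Lambda_j).
\]
One has $\nu(\tau,0)=e\tau$, and $\nu(\tau,\Lambda)\sim\Lambda/\log\Lambda$ when $\Lambda\to\infty$ with $\tau>0$ fixed.

The first lemma uses polynomials modulated at the frequencies of the unstable poles.

\begin{lemma}\label{lem:upper}
Let $q=k+r$ and $n_j=7q+\big\lceil\tfrac12\nu\big(3\tau_j,(q-1)\Lambda_j\big)\big\rceil$. Then~\eqref{eq:lmi} is feasible for any trigonometric basis such that
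\[
\det(sI-L)=\prod_{j=1}^k(s-i\im\lambda_j)^{n_j}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}. The polynomial is real because conjugate poles have the same $n_j$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $K=m^\ast+n_x+1$. For every $j$ and every $\rho\in(0,1)$,
\begin{equation}\label{eq:lower}
(1-\rho)(\tau_j+\Lambda_j)\leq K\log\frac{24e}{\rho}+2K\log\Big(1+\frac{2K}{\rho\tau_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:est}
Under Assumption~\ref{ass}, for every $h>0$,
\begin{equation}\label{eq:est}
\frac{\Psi}{68}-n_x-1\;\leq\; m^\ast\;\leq\; n_x^2\Big(14+\frac32\Psi\Big).
\end{equation}
\end{theorem}
\begin{proof}
Since $q\leq2n_x-1$, we have $7q+1\leq14n_x-6$ and $\nu(3\tau_j,(q-1)\Lambda_j)\leq3n_x\Psi$. Theorem~\ref{thm:suff} and Lemma~\ref{lem:upper} give
\[
m^\ast\leq n_x-1+n_x\big(14n_x-6+\tfrac32n_x\Psi\big),
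\]
which implies the upper bound.

For the lower bound, take $\rho=1/2$ in~\eqref{eq:lower} and set $c=12+48K/\tau_j$. As $48e<144$, we get $\tau_j+\Lambda_j\leq4K\log c$. Therefore
\[
\nu(\tau_j,\Lambda_j)\leq\frac{12\tau_j+48K+\Lambda_j}{\log c}\leq48K+\frac{48K}{\log12}<68K .\qedhere
\]
\end{proof}

Thus $1+m^\ast$ and $1+\Psi$ are comparable, with constants that depend only on $n_x$. These constants have not been optimized. The two lemmas are nevertheless precise enough to give the leading term when a zero approaches a pole.

\begin{corollary}\label{cor:cancel}
Fix $n_x$, $h>0$ and $a>0$. Consider plants that satisfy Assumption~\ref{ass}, whose only pole in $\Cp$ is $a$ and whose only zero in $\Cp$ is $z$, both simple. Let $\delta=|a-z|/(a+z)$. Then
\[
m^\ast\sim\frac{\log(1/\delta)}{2\log\log(1/\delta)},\qquad\delta\to0,
\]
and this leading term is achieved by Theorem~\ref{thm:suff} with the Legendre basis.
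\end{corollary}
\begin{proof}
Put $\Lambda=\log(1/\delta)$. Here $q=2$ and the pole is real. Lemma~\ref{lem:upper} thus applies to the Legendre basis of order $14+\lceil\nu(3ah,\Lambda)/2\rceil\sim\Lambda/(2\log\Lambda)$. In particular, $K\leq\Lambda$ for small $\delta$. For fixed $\rho$, inequality~\eqref{eq:lower} then gives $(1-\rho)\Lambda\leq2K(\log\Lambda+O(1))$. Let $\delta\to0$, and then $\rho\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

In the following cases, $\Phi$ can be evaluated by hand.

\begin{example}
Let $\dot x(t)=ax(t)+u(t-h)$ and $y=x$, with $a>0$, and put $\tau=ah$. The Legendre bases of orders $1$ and $3$ give, respectively,
\[
2a\Phi=\frac{2-\tau}{\tau},\qquad
2a\Phi=\frac{(\tau^2-6\tau+12)(120-60\tau+12\tau^2-\tau^3)}{\tau^5}.
\]
One controller state therefore suffices for $\tau<2$. Three suffice up to the real root of the cubic, which is close to $4.644$. The first threshold coincides with the delay margin found in~\cite{MM07}.
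\end{example}

\begin{example}
Let the transfer function be $e^{-hs}(s-z)/((s-a)(s+1))$, with $a,z>0$ and $a\neq z$. For $\ell=1$, we find $Z_p=1/a$, $W_p=1/(2a)$ and $\Gamma=h+2/z$. The LMI is feasible if and only if $h<2/a-2/z$.

Without delay, a reduced-order observer stabilizes this plant with one state, for every $z\neq a$. Corollary~\ref{cor:cancel} shows that no such bound holds at any fixed positive delay, since $m^\ast\to\infty$ as $z\to a$.
\end{example}

\begin{example}
Let $A=\begin{bsmallmatrix}a&\omega\\-\omega&a\end{bsmallmatrix}$, $B=\begin{bsmallmatrix}1\\0\end{bsmallmatrix}$ and $C=I$, with $0<ah<2$ fixed and $\omega\to\infty$. Then $E_p(t)=e^{-at}(\cos\omega t,\sin\omega t)^\top$ and $W_p\to I/(4a)$. For $\ell=(\cos\omega t,\sin\omega t)^\top$, we have $Z_p\to I/(2a)$ and $\Gamma\to hI/2$, so that
\[
\Phi\to\frac{2-ah}{4a^2h}\,I\succ0 .
\]
Hence $m^\ast\leq3$ for all large $\omega$. For a Legendre basis of fixed order, the Riemann-Lebesgue lemma gives $Z_p\to0$, and the LMI eventually fails. Theorem~\ref{thm:nec} would thus be false if only polynomial bases were allowed.
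\end{example}

\section{Conclusions}

For single-input plants with input delay that satisfy Assumption~\ref{ass}, a design LMI derived from the Bessel inequality is necessary as well as sufficient, at an order that differs from that of the smallest stabilizing controller by at most $2n_x$. With the best choice of frequencies, it produces a controller that has fewer than $3n_x$ states in excess of the minimum, whatever the delay. Up to constants that depend only on $n_x$, this minimum is set by the growth of the unstable modes over one delay and by their distance to the unstable zeros.

Three limitations remain. We give no efficient method for finding the best frequencies. The controllers are designed for nominal stability, with no guarantee of robustness or performance. Finally, the all-pass construction of Section~\ref{sec:nec} relies on a scalar delay channel, so plants with several delayed inputs are not covered.

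\appendix

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Let $p_A=\det(sI-A)$ and $\mathbf{n}=C\operatorname{adj}(sI-A)B$. Write the transfer function of~\eqref{eq:ctrl} as $-\mathbf{q}/p_c$, where $p_c=\det(sI-A_c)$ and $\mathbf{q}$ is a row of polynomials of degree at most $m$. The characteristic function of the closed loop is
\begin{equation}\label{eq:char}
p_Ap_c+\mathbf{q}\mathbf{n}\,e^{-hs}.
\end{equation}
The entries of $\mathbf{n}$ have degree at most $n_x-1$, and (i) follows with $P=p_Ap_c$ and $Q=\mathbf{q}\mathbf{n}$.

For (ii), set $m=N-k-r+n_x-1$. Factor $p_A=d_pp_-$ and $\mathbf{n}=d_zn_-\mathbf{n}_0$, where $p_-$ and $n_-$ are Hurwitz and the entries of $\mathbf{n}_0$ have no common root. Reorder the outputs so that the first entry of $\mathbf{n}_0$ has the largest degree, say $\mu$. Then $r+\deg n_-+\mu\leq n_x-1$. Since $N\geq k$, this implies $\mu\leq m$.

The polynomial $Q_0=p_-Q/d_z$ has degree at most $m$. By the B\'ezout identity, there is a polynomial row $\mathbf{q}$ with $\mathbf{q}\mathbf{n}_0=Q_0$. Reduce all the entries of $\mathbf{q}$ except the first one modulo the first entry of $\mathbf{n}_0$, and correct the first entry of $\mathbf{q}$ to preserve the identity. The reduced entries have degree less than $\mu$, and the first one then has degree at most $\max(m-\mu,\mu-1)\leq m$.

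Let $l=n_x-1-r-\deg n_-\geq0$ and $p_c=(1+\varepsilon s)^l\,n_-P/d_p$, with $\varepsilon>0$. Then $\deg p_c=m$. The observer canonical form realizes $-\mathbf{q}/p_c$ with $m$ states and with a characteristic polynomial proportional to $p_c$. Up to a constant, \eqref{eq:char} becomes
\[
p_-n_-\big[(1+\varepsilon s)^lP+Qe^{-hs}\big]
=p_-n_-(1+\varepsilon s)^lf\,\Big[1+\big((1+\varepsilon s)^{-l}-1\big)\frac{Qe^{-hs}}{f}\Big].
\]
On $\Cpb$, the function $Qe^{-hs}/f$ is continuous and tends to zero at infinity. The factor $(1+\varepsilon s)^{-l}-1$ is bounded by $2$ there, and it tends to zero with $\varepsilon$, uniformly on compact sets. The last bracket therefore has no zero in $\Cpb$ for small $\varepsilon$, and the controller is stabilizing. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Let $\xi\neq0$, take $\varphi$ and $\psi$ as in~\eqref{eq:test}, and put $\chi=\varphi-\psi$. On $(h,\infty)$, the two functions are made of different exponentials, so $\chi\neq0$. Scale $\xi$ so that $\|\chi\|=1$. Then
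\[
\xi^\top\Phi\xi=\|\varphi-\chi\|^2-\|\varphi\|^2=1-2\langle\chi,\varphi\rangle ,
\]
and it suffices to show that $|\langle\chi,\varphi\rangle|<1/2$.

\smallskip
\emph{A contour integral.} Let $F=\hat\chi$ and $H(s)=F(s)F(-s)$. By the Plancherel theorem and~\eqref{eq:decay}, $-\langle\chi,\varphi\rangle$ is the sum of the residues of $F(s)\hat\varphi(-s)$ at the roots of $d_p$. Since $\hat\psi(-s)$ is analytic at these points, these are also the residues of $H$. Let $D_j$ be the disc $\dist(s,\lambda_j)<\delta_j/2$, and let $\Omega=\bigcup_jD_j$. The closure of $\Omega$ contains no $z_l$, so
\begin{equation}\label{eq:contour}
|\langle\chi,\varphi\rangle|\leq\frac1{2\pi}\int_{\partial\Omega}|H(s)|\,|\mathrm{d}s| .
\end{equation}

Let $b=d/d^\sim$, so that $|b(s)|=\prod_\mu\dist(s,\mu)$ in $\Cp$, where $\mu$ runs over the $q$ roots of $d$. Take $s\in\partial\Omega\cap\partial D_j$. Every zero $z_l$ is at distance at least $\delta_j/2$ from $s$. Every pole $\lambda_{j'}$ satisfies $\dist(s,\lambda_{j'})\geq\delta_{j'}/2$. If $r>0$, the triangle inequality applied to the zero nearest to $\lambda_{j'}$ gives
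\[
\delta_j/2\leq\dist(s,\lambda_{j'})+\delta_{j'}\leq3\dist(s,\lambda_{j'}).
\]
If $r=0$, all the $\delta_{j'}$ equal $1$. In both cases,
\begin{equation}\label{eq:b}
|b(s)|\geq(\delta_j/6)^q,\qquad s\in\partial\Omega\cap\partial D_j .
\end{equation}

\emph{A bound on $H$.} The functions $F(s)$ and $e^{-hs}b(s)F(-s)$ are analytic and $O(1/|s|)$ in $\Cpb$, and they have the same modulus on the imaginary axis. Both are therefore Laplace transforms of functions of norm one, and both are bounded by $(2\re s)^{-1/2}$ in $\Cp$. The function $H_0=d\,d^\sim H$ is entire and even. It follows that
\begin{equation}\label{eq:H0}
|H_0(s)|\leq\frac{e^{h|\re s|}}{2|\re s|}\max\big(|d(s)|,|d^\sim(s)|\big)^2,\qquad\re s\neq0 .
\end{equation}

Write $\lambda_j=a+i\omega$. As $\zeta(\chi)=0$, the function $F$ vanishes to order at least $n_j$ at $\pm i\omega$. Hence $H_0$ vanishes to order at least $2n_j$ at $i\omega$. Let $c\geq2$ attain the minimum that defines $\nu(3\tau_j,(q-1)\Lambda_j)$, and set
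\[
R=3ac,\qquad M=\prod_\mu\big(R+|\mu-i\omega|\big).
\]
On the circle $|s-i\omega|=R$, both $|d|$ and $|d^\sim|$ are at most $M$, and $|1+(s-i\omega)^2/R^2|=2|\re s|/R$. By~\eqref{eq:H0} and the Schwarz lemma,
\begin{equation}\label{eq:schwarz}
\Big|1+\frac{(s-i\omega)^2}{R^2}\Big|\,|H_0(s)|\leq\Big(\frac{|s-i\omega|}{R}\Big)^{2n_j}\frac{e^{hR}M^2}{R},\qquad|s-i\omega|\leq R .
\end{equation}

The Euclidean radius of $D_j$ is $a\delta_j/(1-\delta_j^2/4)\leq4a\delta_j/3$. On its closure, $\re s\geq a/3$ and $|s-i\omega|\leq3a$. There, the first factor in~\eqref{eq:schwarz} is at least $3/4$. Moreover $|s+\bar\mu|\geq a/3$, whence $R\leq9c|s+\bar\mu|$ and $|\mu-i\omega|\leq10|s+\bar\mu|$. Thus $M\leq(14c)^q|d^\sim(s)|$. Since $|H|=|H_0|/(|b|\,|d^\sim|^2)$ and $R\geq6a$, inequalities~\eqref{eq:b} and~\eqref{eq:schwarz} give
\[
|H(s)|\leq\frac{2}{9a}\,(14c)^{2q}\,c^{-2n_j}e^{3c\tau_j}\Big(\frac6{\delta_j}\Big)^q,\qquad s\in\partial\Omega\cap\partial D_j .
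\]

\emph{Conclusion.} The choice of $n_j$ ensures $c^{-2n_j}\leq c^{-14q}e^{-3c\tau_j}\delta_j^{q-1}$. The arcs of $\partial D_j$ therefore contribute to~\eqref{eq:contour} at most
\[
\frac8{27}\Big(\frac{6\cdot14^2}{c^{12}}\Big)^q\leq\frac8{27}\Big(\frac{1176}{4096}\Big)^q<3^{-q}.
\]
There are $k\leq q$ discs, so $|\langle\chi,\varphi\rangle|<q\,3^{-q}\leq1/3$. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Take an admissible pair of degree $N=K-1$, and define $f$ and $f^\#$ as in Section~\ref{sec:nec}. Write $\lambda_j=a+i\omega$ and drop the index $j$. In the variable $\sigma=(s-i\omega)/a$,
\[
f=P_1(\sigma)+Q_1(\sigma)e^{-\tau\sigma},\qquad f^\#=P_2(\sigma)+Q_2(\sigma)e^{-\tau\sigma}.
\]
The four complex polynomials have degree at most $N$. Moreover $P_1(1)=0$, and $|P_2|=|Q_1|$ on the imaginary axis. Let $M>0$ be the supremum of $\max(|P_1|,|P_2|)/|\sigma+1|^N$ on this axis.

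\smallskip
\emph{The function $f$ is small near the pole.} In $\Cp$, the functions $P_1/(\sigma+1)^N$ and $Q_1/(\sigma+1)^N$ are bounded by $M$. The second one vanishes at the images of the $z_l$, so its modulus at $\sigma=1$ is at most $M\delta$ by the Schwarz-Pick lemma. Since $f$ has no zero in $\Cp$, the function
\[
\log\frac{2M|\sigma+1|^N}{|f|}
\]
is harmonic and nonnegative there, and it is at least $\tau+\Lambda$ at $\sigma=1$. On the disc $|\sigma-1|\leq\rho$, we have $\dist(\sigma,1)\leq\rho/(2-\rho)$. By the Harnack inequality, the function is at least $(1-\rho)(\tau+\Lambda)$ on this disc. Together with~\eqref{eq:refl}, this yields
\[
|f^\#|\leq|f|\leq M_0:=3^KMe^{-(1-\rho)(\tau+\Lambda)},\qquad|\sigma-1|\leq\rho .
\]

\emph{Recovering the polynomials.} We remove the exponential term by repeated differentiation, a classical device also used in~\cite{BBIN22}. Let $D=\mathrm{d}/\mathrm{d}\sigma$ and $\kappa=2K/\rho$. The Cauchy estimates give $|D^lf(1)|\leq\kappa^lM_0$ for $l\leq2K$. The operator $(1+D/\tau)^K$ annihilates $Q_1e^{-\tau\sigma}$, so
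\[
R_1=(1+D/\tau)^Kf=(1+D/\tau)^KP_1
\]
is a polynomial of degree less than $K$. It satisfies $|D^lR_1(1)|\leq(1+\kappa/\tau)^K\kappa^lM_0$ for every $l$. Inverting the operator on polynomials,
\[
P_1=\sum_{l<K}\binom{-K}{l}\tau^{-l}D^lR_1,\qquad
\sum_{l<K}\Big|\binom{-K}{l}\Big|=\binom{2K-1}{K}\leq4^K .
\]
Hence $|D^lP_1(1)|\leq4^K(1+\kappa/\tau)^{2K}\kappa^lM_0$ for every $l$.

On the imaginary axis, $|\sigma-1|=|\sigma+1|\geq1$. The Taylor expansion at $\sigma=1$ and the inequality $\sum_{l<K}\kappa^l/l!\leq(2e/\rho)^K$ then give, on this axis,
\[
\frac{|P_1(\sigma)|}{|\sigma+1|^N}\leq\Big(\frac{8e}{\rho}\Big)^K\Big(1+\frac{\kappa}{\tau}\Big)^{2K}M_0 .
\]
The same argument applied to $f^\#$ gives the same bound for $P_2$. The right-hand side is therefore at least $M$. Substituting $M_0$ and taking logarithms yields~\eqref{eq:lower}. \qed

\end{document}
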